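# A Short Proof of Strong Convergence to Zeros of Bounded Maximal Monotone Mappings in Smooth and Uniformly Convex Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $E$ be a smooth, uniformly convex real Banach space with normalized duality mapping $J$, and let $A:E\to E^*$ be a bounded maximal monotone mapping that has a zero. We give a short proof of the theorem of Camara, Sene and Djitte that the iteration $x_{n+1}=J^{-1}\big(Jx_n-\lambda_nAx_n-\lambda_n\theta_n(Jx_n-Jx_1)\big)$ converges strongly to a zero of $A$. We assume that $\theta_n$ is nonincreasing with limit $0$, that $\sum\lambda_n\theta_n=\infty$, and that $\lambda_n$ satisfies their smallness conditions relative to $\theta_n$. The proof applies one inequality twice to a running average of the iterates and uses no resolvents. Their hypotheses that $E$ is uniformly smooth and that $\theta_n$ varies slowly are not needed.

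**Mathematics Subject Classification:** 47H05, 47J25, 46B20

**Keywords:** Maximal monotone mapping, iterative regularization, weighted averages, strong convergence

## 1 Introduction

Consider a real Banach space $E$ with dual $E^*$. A mapping $A:E\to E^*$ is *monotone* when
$$\langle x-y,Ax-Ay\rangle\ge 0\qquad\text{for all }x,y\in E,$$
and *bounded* when it sends bounded sets to bounded sets. It is *maximal monotone* when it is monotone and no pair in $E\times E^*$ can be added to its graph without destroying monotonicity. In that case, considering the pair $(x,0)$ gives
$$\langle y-x,Ay\rangle\ge0\ \text{ for all }y\in E\quad\Longrightarrow\quad Ax=0. \tag{1.1}$$
The differential of a continuous, differentiable convex function is an example, and its zeros are the minimizers of the function.

In Hilbert space, Bruck [4] approximated zeros of a maximal monotone operator by explicit steps with a vanishing regularization term. With the normalized duality mapping $J$, the Banach space form of this method is
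$$x_{n+1}=J^{-1}\big(Jx_n-\lambda_nAx_n-\lambda_n\theta_n(Jx_n-Jx_1)\big),\qquad n\ge1, \tag{1.2}$$
where $x_1\in E$ and $\lambda_n,\theta_n\in(0,1)$. Chidume and Idu [8] studied it in uniformly convex and uniformly smooth spaces, under conditions involving the moduli of convexity of both $E$ and $E^*$. Mendy, Sene and Djitte [12] treated $2$-uniformly convex and $q$-uniformly smooth spaces; see also Aibinu and Mewomo [1]. Camara, Sene and Djitte [6] worked with the following conditions, in which $\delta_E$ is the modulus of convexity of $E$:

(i) $\sum_{n}\lambda_n\theta_n=\infty$ and $\theta_n\to0$;

(ii) $\delta_E^{-1}(c_0\lambda_n)=o(\theta_n)$ for some $c_0>0$;

(iii) $K\dfrac{\theta_{n-1}-\theta_n}{\theta_n}\in(0,1)$ and $\delta_E^{-1}\Big(K\dfrac{\theta_{n-1}-\theta_n}{\theta_n}\Big)=o(\lambda_n\theta_n)$.

Here $K$ is a particular positive constant whose value will not matter.

**Theorem 1.1** (Camara, Sene and Djitte [6, Theorem 3.2]) *Suppose that $E$ is uniformly convex and uniformly smooth, that $A:E\to E^*$ is bounded and maximal monotone with $A^{-1}(0)\neq\emptyset$, and that* (i)–(iii) *hold. There are $M_0,\gamma_0>0$ such that the sequence* (1.2) *converges strongly to a zero of $A$ whenever $\delta_E^{-1}(M_0\lambda_n)\le\gamma_0\theta_n$ for all $n\ge1$.*

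The earlier proofs known to us compare $x_n$ with the solution $y_n$ of the regularized equation
$$Ay_n+\theta_n(Jy_n-Jx_1)=0.$$
This requires the surjectivity theorem for maximal monotone operators to produce $y_n$, and a strong convergence theorem for resolvents to show that $y_n$ converges. It also requires an estimate of the distance between $y_n$ and $y_{n+1}$, which is the reason for (iii).

The aim of this note is to prove Theorem 1.1 without any of these three steps. We use only the explicit averages
$$z_{n+1}=(1-\lambda_n\theta_n)z_n+\lambda_n\theta_nx_n.$$
One inequality, (3.1) below, shows that their weak cluster points are zeros of $A$, and then that $x_n$ converges strongly to one of these points. Of condition (iii) we keep only its consequence $\theta_{n+1}\le\theta_n$, and smoothness replaces uniform smoothness. All the lemmas are proved here.

Several ingredients are classical. Testing averages against the graph of $A$ is the method of the weak ergodic theorems of Baillon and Brézis [3], Bruck [5] and Passty [13]. At a zero of $A$, inequality (3.1) is a discrete Banach space version of one used by Cominetti, Peypouquet and Sorin [9]. They proved strong convergence of the corresponding continuous flow in Hilbert space for a vanishing, nonintegrable regularization parameter of bounded variation. What we have not found in earlier work is the combination of these two ideas through $z_n$, which gives strong convergence of the iterates themselves.

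## 2 Preliminaries

Throughout, $E\ne\{0\}$ is a real Banach space. Its *modulus of convexity* is the nondecreasing function
$$\delta_E(\varepsilon)=\inf\Big\{1-\tfrac12\|x+y\|:\ \|x\|\le1,\ \|y\|\le1,\ \|x-y\|\ge\varepsilon\Big\},\qquad 0\le\varepsilon\le2.$$
In dimension at least two, the infimum over unit vectors gives the same function [11, Section 1.e]. For $t\ge0$ we put
$$\delta_E^{-1}(t)=\sup\{\varepsilon\in[0,2]:\delta_E(\varepsilon)\le t\},$$
which is the ordinary inverse wherever the latter is defined.

From now on $E$ is *uniformly convex*, meaning that $\delta_E(\varepsilon)>0$ for $\varepsilon>0$. It is also *smooth*, meaning that for each $x\in E$ there is exactly one $Jx\in E^*$ with
$$\langle x,Jx\rangle=\|x\|^2,\qquad \|Jx\|=\|x\|.$$
We use three textbook facts: $J:E\to E^*$ is bijective; $E$ is reflexive, so bounded sequences have weakly convergent subsequences; and continuous convex functions are weakly lower semicontinuous.

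Alber's functional [2] is
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.$$
It is continuous and convex in $x$, and
$$\phi(x,y)\ge(\|x\|-\|y\|)^2. \tag{2.1}$$
Expanding the definition gives the usual three-point identity (see [7, 10])
$$2\langle x-y,Jx-Jz\rangle=\phi(y,x)+\phi(x,z)-\phi(y,z). \tag{2.2}$$
Taking $y=z$ yields
$$\phi(x,z)\le2\|x-z\|\,\|Jx-Jz\|. \tag{2.3}$$

Estimates like (a) below are known (see [2]), and (b) is a special case of a result in [10]. We derive both from the definition of $\delta_E$.

**Lemma 2.1**

(a) *If $R>0$ and $\|x\|,\|y\|\le R$, then $2R\,\delta_E(\|x-y\|/R)\le3\|Jx-Jy\|$.*

(b) *If $\phi(p,u_n)\to0$, then $\|u_n-p\|\to0$.*

**Proof.** Let $m=\max\{\|x\|,\|y\|\}\le R$, and write $x+y=\|x+y\|v$ with $\|v\|=1$. The vectors $x+(R-m)v$ and $y+(R-m)v$ have norm at most $R$. Their difference is $x-y$, and their sum has norm $\|x+y\|+2(R-m)$. Hence
$$2R\,\delta_E(\|x-y\|/R)\le 2m-\|x+y\|. \tag{2.4}$$

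(a) We may suppose that $m=\|x\|>0$. Put $\eta=\|Jx-Jy\|$, so that $\|y\|\ge m-\eta$. Then
$$m\|x+y\|\ge\langle x+y,Jx\rangle=m^2+\|y\|^2+\langle y,Jx-Jy\rangle\ge2m\|y\|-m\eta\ge m(2m-3\eta).$$
Thus the right side of (2.4) is at most $3\eta$.

(b) By (2.1), $\|u_n\|\to\|p\|$, so we may suppose that $p\ne0$. The definition of $\phi$ gives $\langle p,Ju_n\rangle\to\|p\|^2$. Therefore
$$\|u_n\|\,\|u_n+p\|\ge\langle u_n+p,Ju_n\rangle\to2\|p\|^2,$$
and so $\|u_n+p\|\to2\|p\|$. For a fixed large $R$, (2.4) gives $\delta_E(\|u_n-p\|/R)\to0$. By uniform convexity, $u_n\to p$. □

The second lemma is a form of a standard fact about recursions (see [15]). Its sequences may take either sign.

**Lemma 2.2** *Let $\alpha_n\in(0,1)$ with $\sum\alpha_n=\infty$. If real sequences satisfy $a_{n+1}\le(1-\alpha_n)a_n+\alpha_ns_n$ and $s_n\to0$, then $\limsup a_n\le0$.*

**Proof.** Given $\varepsilon>0$, choose $N$ with $s_n\le\varepsilon$ for $n\ge N$. By induction, $a_{n+1}-\varepsilon\le(a_N-\varepsilon)\prod_{k=N}^n(1-\alpha_k)$ for $n\ge N$, and the product tends to $0$. □

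## 3 Main results

Let $A:E\to E^*$ be monotone and let $\{x_n\}$ be given by (1.2). Put
$$\alpha_n=\lambda_n\theta_n,\qquad g(x)=\phi(x,x_1),\qquad e_n=\frac{\phi(x_n,x_{n+1})}{\alpha_n}.$$
The function $g$ is nonnegative, continuous and convex. By (1.2),
$$Jx_n-Jx_{n+1}=\lambda_nAx_n+\alpha_n(Jx_n-Jx_1).$$
Pair this equation with $2(x_n-y)$, where $y\in E$, and apply (2.2) on each side:
$$\phi(y,x_n)+\alpha_ne_n-\phi(y,x_{n+1})=2\lambda_n\langle x_n-y,Ax_n\rangle+\alpha_n\big(\phi(y,x_n)+g(x_n)-g(y)\big).$$
Since $\langle x_n-y,Ax_n\rangle\ge\langle x_n-y,Ay\rangle$, we obtain, for every $y\in E$,
$$\phi(y,x_{n+1})+2\lambda_n\langle x_n-y,Ay\rangle\le(1-\alpha_n)\phi(y,x_n)+\alpha_n\big(g(y)-g(x_n)+e_n\big). \tag{3.1}$$

**Theorem 3.1** *Let $E$ be smooth and uniformly convex, let $A:E\to E^*$ be bounded and monotone with $A^{-1}(0)\ne\emptyset$, and let $x_1\in E$. For every $M_0>0$ there is $\gamma_0>0$, independent of $\{\lambda_n\}$ and $\{\theta_n\}$, such that the sequence* (1.2) *is bounded whenever*
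$$\delta_E^{-1}(M_0\lambda_n)\le\gamma_0\theta_n\qquad\text{for all }n\ge1. \tag{3.2}$$
*If* (ii) *also holds, then $e_n\to0$.*

**Proof.** Fix a zero $q$ of $A$ and set $r=g(q)+1$ and $\rho=\|q\|+\sqrt r$. By (2.1), $\phi(q,x)\le r$ implies $\|x\|\le\rho$. Define
$$M=2\rho+\sup_{\|x\|\le\rho}\|Ax\|,\qquad R_c=\rho+M+\frac{3M}{2c}\quad(c>0),\qquad\gamma_0=\frac1{2MR_{M_0}}.$$

Suppose that $\phi(q,x_n)\le r$, as is the case for $n=1$. Then $\|Jx_{n+1}-Jx_n\|\le\lambda_nM$, and so $\|x_{n+1}\|\le\rho+M$. For every $c>0$, Lemma 2.1(a) gives $\delta_E(\|x_{n+1}-x_n\|/R_c)\le c\lambda_n$. Hence, by (2.3),
$$0\le e_n\le\frac{2M\|x_{n+1}-x_n\|}{\theta_n}\le2MR_c\,\frac{\delta_E^{-1}(c\lambda_n)}{\theta_n}. \tag{3.3}$$
With $c=M_0$, this and (3.2) give $e_n\le1$. Then (3.1) with $y=q$ gives
$$\phi(q,x_{n+1})\le(1-\alpha_n)r+\alpha_n(g(q)+1)=r.$$
By induction, $\|x_n\|\le\rho$ and (3.3) hold for all $n$. Under (ii), taking $c=c_0$ in (3.3) shows that $e_n\to0$. □

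**Theorem 3.2** *Let $E$ be smooth and uniformly convex, let $A:E\to E^*$ be bounded and maximal monotone with $A^{-1}(0)\ne\emptyset$, and let $x_1\in E$. Take any $M_0>0$ and the corresponding $\gamma_0$ of Theorem 3.1. Suppose that* (i), (ii) *and* (3.2) *hold and that $\{\theta_n\}$ is nonincreasing. Then the sequence* (1.2) *converges strongly to a zero $x^*$ of $A$.*

**Proof.** By Theorem 3.1, $\{x_n\}$ is bounded and $e_n\to0$. Define
$$z_1=x_1,\qquad z_{n+1}=(1-\alpha_n)z_n+\alpha_nx_n.$$
These convex combinations of the iterates are bounded. Choose a subsequence along which $g(z_n)$ tends to its lower limit and $z_n$ converges weakly, say to $x^*$. By weak lower semicontinuity,
$$g(x^*)\le\liminf_{n\to\infty}g(z_n). \tag{3.4}$$

*Step 1: $x^*$ is a zero of $A$.* Fix $y\in E$ and put
$$a_n=\theta_n\phi(y,x_n)+2\langle z_n-y,Ay\rangle.$$
We use first $\theta_{n+1}\le\theta_n$ and the definition of $z_{n+1}$, and then (3.1) with $g(x_n)\ge0$:
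$$\begin{aligned}
a_{n+1}&\le\theta_n\big[\phi(y,x_{n+1})+2\lambda_n\langle x_n-y,Ay\rangle\big]+2(1-\alpha_n)\langle z_n-y,Ay\rangle\\
&\le(1-\alpha_n)a_n+\alpha_n\theta_n\big(g(y)+e_n\big).
\end{aligned}$$
Since $\theta_n\to0$, Lemma 2.2 gives $\limsup a_n\le0$. As $2\langle z_n-y,Ay\rangle\le a_n$, passing to the subsequence yields $\langle x^*-y,Ay\rangle\le0$. This holds for every $y$, so $Ax^*=0$ by (1.1).

*Step 2: $x_n\to x^*$.* Put
$$b_n=\phi(x^*,x_n)+g(z_n)-g(x^*).$$
By convexity, $g(z_{n+1})\le(1-\alpha_n)g(z_n)+\alpha_ng(x_n)$. Add this to (3.1) with $y=x^*$. The terms in $g(x_n)$ cancel, and since $Ax^*=0$ we are left with
$$b_{n+1}\le(1-\alpha_n)b_n+\alpha_ne_n.$$
Lemma 2.2 gives $\limsup b_n\le0$. Hence, by (3.4),
$$\limsup_{n\to\infty}\phi(x^*,x_n)\le g(x^*)-\liminf_{n\to\infty}g(z_n)\le0.$$
By Lemma 2.1(b), $x_n\to x^*$ strongly. □

**Corollary 3.3** *Theorem 1.1 holds, and $M_0>0$ in it may be prescribed arbitrarily.*

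**Proof.** A uniformly smooth space is smooth, and the first part of (iii) gives $\theta_n<\theta_{n-1}$. So Theorem 3.2 applies. □

**Remark 1** The proof also identifies the limit. The recursion of Step 2 holds with any zero $q$ in place of $x^*$, and gives $\limsup g(z_n)\le g(q)$. By (3.4), $x^*$ minimizes $\phi(\cdot,x_1)$ over $A^{-1}(0)$. It is therefore the generalized projection of $x_1$ onto $A^{-1}(0)$ in the sense of [2].

## 4 Application and example

The application to convex minimization in [6] carries over to the weaker hypotheses.

**Theorem 4.1** *Let $E$ be smooth and uniformly convex. Let $f:E\to\mathbb R$ be convex, differentiable and bounded on bounded sets, and suppose that it attains its minimum. Given $x_1\in E$ and $M_0>0$, there is $\gamma_0>0$ with the following property. If* (i), (ii) *and* (3.2) *hold and $\{\theta_n\}$ is nonincreasing, then the sequence* (1.2) *with $A=df$ converges strongly to a minimizer of $f$.*

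**Proof.** Being convex and locally bounded, $f$ is continuous. The subdifferential of a proper lower semicontinuous convex function on a Banach space is maximal monotone [14], so $df$ is maximal monotone. It is bounded because $\langle h,df(x)\rangle\le f(x+h)-f(x)$ for $\|h\|\le1$. Its zeros are the minimizers of $f$, and Theorem 3.2 applies. □

**Example 4.2** Let $E=L_p([0,1])$ with $2\le p<\infty$. Then $\delta_E(\varepsilon)=1-(1-(\varepsilon/2)^p)^{1/p}$ (see [6, Example 4.3]). Consequently $\delta_E^{-1}(t)\le2(pt)^{1/p}$, and the ratio of the two sides tends to $1$ as $t\to0$. Take $\lambda\in(0,1]$ and
$$\lambda_n=\lambda(n+1)^{-a},\qquad\theta_n=(n+1)^{-b},\qquad0<pb<a,\quad a+b\le1.$$
Then $\{\theta_n\}$ decreases, (i) holds, and
$$\frac{\delta_E^{-1}(M_0\lambda_n)}{\theta_n}\le2(pM_0\lambda)^{1/p}(n+1)^{b-a/p}.$$
So (ii) holds, and (3.2) holds for all sufficiently small $\lambda$. For such $\lambda$, Theorem 3.2 covers the whole stated range of exponents. By contrast, $(\theta_{n-1}-\theta_n)/\theta_n\sim b/n$, so condition (iii) would require $a+b<1/p$.
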